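# Agnostic Control of Unknown Linear Dynamics over a Short Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $dq=(aq+u)\,dt+dW$, started at $q(0)=0$, with quadratic cost on $[0,T]$ and unknown $a$. We ask how the least possible worst-case regret behaves as $T\to0$. Let $L\sim\log(1/T)$, and let $a$ range over $\mathbb R$, or over $|a|\le\lambda L/T$ for a fixed $\lambda>1$. Then the regret diverges. The optimal multiplicative regret is asymptotic to $2(L/\log L)^2$, and the optimal hybrid regret with fixed parameter $\gamma$ is asymptotic to $(27L^2\log L/4\gamma^3)^{1/4}$. On the bounded range, the optimal additive regret has order $L^{2/3}$. For multiplicative regret, two values of $a$ are asymptotically as hard as the whole line, while for hybrid regret no bounded number of values is. The strategies are explicit, and nothing is assumed about the Bellman equation.

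## Introduction

Agnostic control seeks the smallest possible regret over a fixed time horizon $T$, for a system whose dynamics must be learned while it is being controlled. It was developed in [7, 5, 3, 4] for emergencies, in which time is scarce. It is therefore natural to ask what happens when time is very scarce: *how large is the optimal regret as $T\to0$?*

One might expect it to disappear, since on a short horizon there is little that even an informed controller can do. This is what happens in the toy problem of [7], where the competitive ratio tends to $1$. We show that the opposite happens for the system studied by Carruth, Eggl, Fefferman and Rowley in [3], provided the allowed dynamics are unstable enough to matter before time $T$. The three notions of regret in [3] then diverge at three different rates.

### The Model System

A particle obeys
$$dq(t)=(aq(t)+u(t))\,dt+dW(t),\qquad q(0)=0,$$
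where $W$ is Brownian motion and $a$ is an unknown real constant. **The starting position is $0$ throughout this paper.** A strategy $\sigma$ chooses $u(t)$ from the past of $q$ and from coin flips. It pays
$$\mathrm{Cost}=\int_0^T(q^2+u^2)\,dt,$$
whose mean we denote by $\mathrm{ECost}(\sigma,a)$. An opponent who knows $a$ achieves $\mathrm{ECost}_0(a)=\inf_\sigma\mathrm{ECost}(\sigma,a)$. Following [3], the *additive*, *multiplicative* and *hybrid* regrets are
$$\mathrm{ECost}(\sigma,a)-\mathrm{ECost}_0(a),\qquad \frac{\mathrm{ECost}(\sigma,a)}{\mathrm{ECost}_0(a)},\qquad \frac{\mathrm{ECost}(\sigma,a)}{\mathrm{ECost}_0(a)+\gamma}.$$
Taking the supremum over $|a|\le a_{\max}$ and then the infimum over $\sigma$ gives numbers $\mathrm{AReg}^*$, $\mathrm{MReg}^*$, $\mathrm{HReg}^*_\gamma$. We let $a_{\max}\in(0,\infty]$ depend on $T$.

For small $T$, define $L>1$ by
$$e^{L}=2L/T,\qquad\text{so that}\qquad L=\log\tfrac1T+\log\log\tfrac1T+O(1).$$
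At $a=L/T$, doing nothing costs about $1$. At $a=a_{\max}$ it costs
$$K=\frac{e^{2a_{\max}T}-1-2a_{\max}T}{4a_{\max}^2},$$
and we set $K=\infty$ if $a_{\max}=\infty$.

**Theorem 1 (Multiplicative Regret).** *Let $T\to0$.*

*(A) If $K\log L/L^2\to0$, then $\mathrm{MReg}^*\sim K/\log(1+K)$, and $u\equiv0$ is asymptotically optimal.*

*(B) If $K\log L/L^2\to\infty$, in particular if $a_{\max}=\infty$, then*
$$\mathrm{MReg}^*\sim2\Big(\frac{L}{\log L}\Big)^2 .$$
*The lower bound holds already for two suitable values of $a$, of the form $(L\pm(1+o(1))\log L)/T$.*

So there is a range of $a_{\max}$ in which the opponent beats inaction by an unbounded factor, and yet no strategy improves on inaction to leading order.

By rescaling, Theorem 1 also describes expensive control on a fixed horizon. For the cost $\int_0^1(q^2+\rho u^2)\,dt$ and $a\in\mathbb R$, the optimal competitive ratio is asymptotic to $\frac12(\log\rho/\log\log\rho)^2$ as $\rho\to\infty$.

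**Theorem 2 (Hybrid Regret).** *Fix $\gamma>0$. Let $T\to0$ with $\liminf a_{\max}T/L>1$, where $a_{\max}=\infty$ is allowed. Put*
$$R=\Big(\frac{27\,L^2\log L}{4\gamma^3}\Big)^{1/4},\qquad\kappa=\frac43\gamma R .$$

*(A) $\mathrm{HReg}_\gamma^*\sim R$.*

*(B) Let $\sigma(T)$ be any strategies with worst-case hybrid regret $(1+o(1))R$. At $a=(L-\log L)/T$, the law of $\mathrm{Cost}/\kappa$ converges to the law with density $3t^2$ on $[0,1]$.*

*(C) Let $E(T)\subset[-a_{\max},a_{\max}]$ be sets on which the minimax hybrid regret is $(1+o(1))R$. Then $\{2(aT-L)/\kappa:a\in E(T)\}$ meets any given open subinterval of $[0,1]$ once $T$ is small. In particular, $\#E(T)\to\infty$.*

At the value of $a$ in (B), doing nothing would cost about $L^{-2}$. Every asymptotically optimal strategy nevertheless spends a large amount there, and that amount is random at leading order.

**Theorem 3 (Additive Regret).** *There are absolute constants $c,C>0$ with the following properties. If $T\le1\le a_{\max}T<\infty$, then $\mathrm{AReg}^*\le C(a_{\max}T)^{2/3}$. If $T\to0$ with $\liminf a_{\max}T/L>1$, then eventually $\mathrm{AReg}^*\ge cL^{2/3}$.*

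### Recap

Take $a_{\max}=\lambda T^{-1}\log(1/T)$ with $\lambda$ fixed. For $\lambda<1$, doing nothing has additive regret tending to $0$ and multiplicative regret tending to $1$. For $\lambda>1$ we have the following.

| Regret | Optimal value as $T\to0$ | Strategy achieving it |
|---|---|---|
| Multiplicative | $\sim2(L/\log L)^2$ | Wait for a sequential test to raise an alarm |
| Hybrid | $\sim(27L^2\log L/4\gamma^3)^{1/4}$ | Control for a random time, then wait for the alarm |
| Additive | $\asymp L^{2/3}$ | Act on an upper confidence bound for $a$ |

### Ideas from the Proofs

This subsection is heuristic. Put $k=2(aT-L)$. Doing nothing costs about $e^k$, while the opponent pays about $\log(1+e^k)$. A tiny relative change in $a$ therefore decides whether control is worthwhile.

Our observations amount to a Brownian motion with drift $k$, run on an information clock. The uncontrolled particle runs away as this clock advances. If we wait until the clock reads $i$, bringing the particle back costs $16L^2i$.

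For multiplicative regret, a false intervention at $k<0$ is affordable only with probability about $e^k$. So we must wait until the Brownian motion reaches $1/2$. When $k>0$ this takes time $1/(2k)$, and the resulting ratio is $8L^2/k^2$. Doing nothing has ratio $e^k/k$. The two agree at $k\approx2\log L$, which gives Theorem 1.

Hybrid regret leaves us a budget for insurance. Spending $H$ units of fuel at the start holds the particle near $0$ long enough to protect against every $k<H$. If $k>H$, we must wait for a likelihood ratio of about $\sqrt L$, and then pay $16L^2\log L/k^2$. To have regret $R$ we thus need
$$\mathbb P[H<k]\le\frac{Rk^3}{16L^2\log L}\qquad\text{and}\qquad\mathbb E[H]\le\gamma R .$$
Equality in both gives the constant and the cubic law in Theorem 2.

### Future Directions

We leave three matters open.

- Find the leading constant for additive regret. Theorem 3 gives only the order.
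- Determine the leading constant in the window $K\asymp L^2/\log L$ between the two parts of Theorem 1.
- Treat nonzero starting positions, and particles in $\mathbb R^n$.

### Survey of Prior Literature

For our system, Carruth, Eggl, Fefferman, Rowley and Weber [5] bound the multiplicative regret on $\mathbb R$ by a constant depending on $T$. Theorem 1 shows that this dependence cannot be removed, and finds the best constant for small $T$.

Under a PDE Assumption, [3] shows that an optimal strategy on a bounded range is Bayesian for a prior on a finite set $E$. The companion paper [4] passes to the whole line with an arbitrarily small loss. Neither paper evaluates the optimal regret. Chapter 4 shows that our values and Theorem 2(C) apply to the objects of [3] whenever its assumption holds.

Most regret bounds in adaptive linear-quadratic control concern $T\to\infty$; see for instance [1, 6, 14]. Among recent sharp minimax results, Ho [8] treats a scalar system with adversarial disturbances. Jia [9] treats an unknown control gain and finds an exact threshold below which zero control is minimax. In that model inaction yields no information, whereas here it does. We know of no earlier determination of the short-horizon regret for the present system.

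Several of our tools are borrowed. The change of measure in the lower bounds and the use of upper confidence bounds follow Lai and Robbins [11]. The parabolic part of our stopping boundary goes back to Schwarz [13]. Raising the gain in successive epochs is taken from [5]. The random holding time is analogous to the randomized rent-or-buy algorithms of [10].

## Chapter 1. The Game

### 1.1 Setup

Put $x(s)=T^{-1/2}q(Ts)$, $v(s)=T^{1/2}u(Ts)$ and $\alpha=aT$. Then, for a Brownian motion $B$,
$$dx=(\alpha x+v)\,ds+dB,\qquad x(0)=0,\qquad\mathrm{Cost}=\int_0^1(T^2x^2+v^2)\,ds.\tag{1.1}$$

A *strategy* is a progressively measurable functional $v$ of the path $x$ and of independent coin flips, such that for each real $\alpha$ equation (1.1) has a weak solution with $\int_0^1v^2<\infty$ almost surely. By Girsanov's theorem for processes of diffusion type [12, Chapter 7], the law of the solution, given the coin flips, has density
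$$\mathbf 1_{\{\int v^2<\infty\}}\exp\Big(\int_0^1(\alpha x+v)\,dx-\frac12\int_0^1(\alpha x+v)^2ds\Big)\tag{1.2}$$
with respect to Wiener measure.

We use $\alpha$ and $k=2(\alpha-L)$ interchangeably, and write $\mathbb P_k$, $\mathbb E_k$ for probability and expectation. The expected costs of $\sigma$, of the opponent, and of $v\equiv0$ are denoted by $J(\sigma,k)$, $J_0(k)$ and $D(k)$.

Unless stated otherwise, limits are taken as $T\to0$, possibly along a sequence, with $\gamma$ and a small parameter $\eta$ held fixed. The constants $c,C$ are absolute, and $C_\eta$ may depend on $\eta$ and $\gamma$.

### 1.2 The Opponent

Since $T^2=4L^2e^{-2L}$, we have
$$D(k)=T^2\int_0^1(1-s)e^{2\alpha s}ds=\frac{L^2}{\alpha^2}\,e^k\,\big[1-(1+2\alpha)e^{-2\alpha}\big].\tag{1.3}$$
Thus $D$ is increasing, $D(k)\le e^k$ for $k\ge0$, and $D(k)\sim e^k$ uniformly for $|k|\le L^{0.9}$.

Let $\phi''=2\alpha\phi'+T^2\phi$, with $\phi(0)=1$ and $\phi'(0)=0$. Writing $\omega=\sqrt{\alpha^2+T^2}$, we have
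$$\phi(t)=\frac{\omega+\alpha}{2\omega}e^{-(\omega-\alpha)t}+\frac{\omega-\alpha}{2\omega}e^{(\omega+\alpha)t}.\tag{1.4}$$
The gain $p_\alpha(s)=\phi'(1-s)/\phi(1-s)$ solves the Riccati equation, and $0\le p_\alpha\le\omega+\alpha$. By the usual completion of squares [2], the opponent plays $v=-p_\alpha x$ and pays $p_\alpha(s)x^2+\log\phi(1-s)$ from position $x$ at time $s$. Moreover, any strategy of finite expected cost satisfies
$$J(\sigma,k)-J_0(k)=\mathbb E_k\int_0^1(v+p_\alpha x)^2ds,\qquad J(\sigma,k)\ge p_\alpha(s)\,\mathbb E_k[x(s)^2].\tag{1.5}$$

**Lemma 1 (Lemma on the Opponent).**

*(A) Uniformly in $k\in\mathbb R$, we have $J_0(k)\sim\log(1+D(k))$ and $J_0(k)\ge(1-o(1))\log(1+e^k)$.*

*(B) Uniformly for $|k|\le L^{0.9}$ and $s\le\frac12$, we have $p_\alpha(s)\sim2L/(1+e^{2\alpha s-k})$.*

*(C) For all $T$, $\alpha$ and $t\in[0,1]$, we have $0\le\partial_\alpha\log\phi(t)\le2$.*

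*Proof.* The equation for $\phi$ is equivalent to
$$\phi(t)=1+T^2\int_0^t\Big(\int_0^{t-s}e^{2\alpha s'}ds'\Big)\phi(s)\,ds .$$
Iteration expresses $\phi(t)$ as the integral of $e^{2\alpha s}$ against a positive measure on $[0,t]$ that does not depend on $\alpha$. This proves (C). It also shows that $\phi(1)\ge1+D$, so $\log(1+D)\le J_0\le D$.

For $\alpha\le L/2$ we have $D=o(1)$. For $\alpha\ge L/2$, (1.4) gives $\phi(1)\le1+T^2e^{2\alpha+T}/(4\alpha^2)=1+(1+o(1))D$. In both cases $J_0\sim\log(1+D)$.

By (1.3), $D(k)\ge D(0)e^k$ for $k\le0$, and $D(k)\ge D(0)e^{(1-1/L)k}$ for $k\ge0$. Since $D(0)\to1$, the rest of (A) follows.

In the range of (B), formula (1.4) gives $\phi(1-s)\sim1+e^{k-2\alpha s}$ and $\phi'(1-s)\sim2Le^{k-2\alpha s}$. ∎

### 1.3 Information and Fuel

The sufficient statistics of [3] are $\zeta_1(s)=\int_0^sx\,(dx-v\,ds)$ and $\zeta_2(s)=\int_0^sx^2$. We normalize them as
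$$I=\tfrac14\zeta_2,\qquad X=\tfrac12(\zeta_1-L\zeta_2).$$
Under $\mathbb P_k$ we have $X=kI+M$, where $M=\frac12\int x\,dB$ has quadratic variation $I$. Hence
$$X=kI+w(I)\tag{1.6}$$
for a standard Brownian motion $w$, defined for all times on an enlarged probability space. Itô's formula gives
$$x(s)^2=8LI+4X+2\int_0^sxv+s=8\alpha I+4M+2\int_0^sxv+s.\tag{1.7}$$

Let $\tau(i)$ be the first time at which $I=i$, or $1$ if there is none. The fuel spent by then is
$$F(i)=\int_0^{\tau(i)}v^2\,ds .$$

**Lemma 2 (Lemma on Changing the Parameter).** *Let the event $\Gamma$ be determined by time $\tau(i)$. If $V\ge(k-k')^2i$ and $y>0$, then*
$$\mathbb P_k[\Gamma]\le e^{V/2+y}\,\mathbb P_{k'}[\Gamma]+V/y^2 .$$

*Proof.* By (1.2), the log-likelihood ratio of $k$ to $k'$ at time $\tau(i)$ is $(k-k')M+\frac12(k-k')^2I$. By Chebyshev's inequality, it exceeds $y+V/2$ with $\mathbb P_k$-probability at most $V/y^2$. ∎

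## Chapter 2. Bounds for Arbitrary Strategies

### 2.1 The Price of Holding

We first show that keeping the particle near $0$ until time $s$ requires about $2\alpha s$ units of fuel, with high probability.

**Lemma 3 (Holding Lemma).** *Let $0<s\le1$ and $\alpha s\ge2$. For any strategy and any $i,f,y>0$,*
$$\mathbb P_k[\tau(i)\ge s,\ F(i)\le f]\le C\alpha\sqrt i\;e^{f/2+y-\alpha s}+f/y^2 .$$

*Proof.* Call the event $\Gamma$. Let $\tilde v$ be $v$ switched off once $\int v^2$ exceeds $f$, and put
$$d\mathbb Q=\exp\Big(-\int_0^1\tilde v\,dB-\frac12\int_0^1\tilde v^2\Big)d\mathbb P_k .$$
As in Lemma 2, $\mathbb P_k[\Gamma]\le e^{f/2+y}\mathbb Q[\Gamma]+f/y^2$.

Under $\mathbb Q$, the process $\tilde B=B+\int\tilde v$ is a Brownian motion. On $\Gamma$, the path $x$ agrees on $[0,s]$ with $\tilde x(t)=\int_0^te^{\alpha(t-t')}d\tilde B(t')$, and $\int_0^s\tilde x^2\le4i$. The random variable
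$$N=\int_0^se^{\alpha t}\tilde x(t)\,dt=\int_0^s\frac{e^{2\alpha s-\alpha t}-e^{\alpha t}}{2\alpha}\,d\tilde B(t)$$
is Gaussian under $\mathbb Q$. The contribution of $t\le1/\alpha$ shows that its standard deviation is at least $c\alpha^{-3/2}e^{2\alpha s}$. On $\Gamma$, Cauchy–Schwarz gives $|N|\le(2i/\alpha)^{1/2}e^{\alpha s}$. Therefore $\mathbb Q[\Gamma]\le C\alpha\sqrt i\,e^{-\alpha s}$. ∎

### 2.2 The Price of Waiting

**Lemma 4 (Main Lemma on Waiting).** *Let a strategy $\sigma$ and numbers $0<k\le L^{0.9}$, $0<i_0\le i_1$, $f_0\ge1$, $f_1>0$ depend on $T$. Put*
$$\Delta=k-f_0-\log(L^2i_0)-2\log(i_1/i_0),$$
*and assume that*
$$i_1=o(L^2i_0^2),\qquad f_1=o(L^2i_0),\qquad\Delta/\sqrt{f_0}\to+\infty.\tag{2.1}$$
*Then*
$$J(\sigma,k)-J_0(k)\ge16L^2i_1\,\big\{\mathbb P_k[F(i_0)\le f_0,\ F(i_1)\le f_1]-o(1)\big\}.$$

*Proof.* Note that $L^2i_0\to\infty$. Define $s_0\le s_1\le\frac12$ by
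$$2\alpha s_0=f_0+\log(L^2i_0)+\Delta/2,\qquad2\alpha s_1=k-\Delta/2 .$$
Then $\alpha(s_1-s_0)=\log(i_1/i_0)$. By Lemma 1(B), $p_\alpha\sim2L$ on $[0,s_1]$.

We discard two events of probability $o(1)$. The first is $\{\tau(i_0)\ge s_0,\ F(i_0)\le f_0\}$. By Lemma 3 with $y=\Delta/8$, its probability is at most $Ce^{-\Delta/8}+64f_0/\Delta^2$. The second is $\{\sup_{s\le\tau(i_1)}|M|>Li_0/2\}$. By Doob's inequality, its probability is at most $4i_1/(L^2i_0^2)$.

Suppose that neither event occurs, and that $F(i_0)\le f_0$ and $F(i_1)\le f_1$. Then $\tau(i_0)<s_0$. For $s\in[\tau(i_0),\tau(i_1)]$ we have $I\ge i_0$, so $|\int_0^sxv|\le2\sqrt{If_1}=o(LI)$. By (1.7),
$$4\,\frac{dI}{ds}=x^2\ge8\alpha I-2Li_0-o(LI)\ge4\alpha I .$$
Hence $I$ reaches $i_1$ by time $s_1$. In $L^2[0,\tau(i_1)]$ we therefore have
$$\|v+p_\alpha x\|\ge(2-o(1))L\sqrt{4i_1}-\sqrt{f_1}=(4-o(1))L\sqrt{i_1}.$$
The lemma now follows from (1.5). ∎

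### 2.3 Multiplicative Regret

We prove the lower bounds in Theorem 1. Fix $\eta\in(0,1)$ and put
$$r=2\log L,\qquad k'=-(1+\eta)r,\qquad k_{\max}=2(a_{\max}T-L).$$
In both arguments below, $k'$ lies in the allowed range. We may assume that $\sigma$ has multiplicative regret at most $L^2$ at $k'$, since otherwise there is nothing to prove. Then $J(\sigma,k')\le2e^{-\eta r}$, so
$$\mathbb P_{k'}[F(i)>f]\le2e^{-\eta r}/f\qquad\text{for all }i,f>0.$$
Set
$$i_0=\frac{\eta}{9r},\qquad i_1=\frac{2}{(2+\eta)^2r},\qquad f_1=\frac{L^2}{r^2}.$$
For $k\in[k',r]$, apply Lemma 2 first with $(V,y)=(\eta r,\eta r/4)$ and then with $(V,y)=(2r,\eta r/2)$. This gives
$$\mathbb P_k[F(i_0)>e^{-\eta r/8}]\le2e^{-\eta r/8}+\frac{16}{\eta r}\to0,\tag{2.2}$$
$$\mathbb P_k[F(i_1)>f_1]\le2r^2e^{-\eta r/2}+\frac{8}{\eta^2r}\to0.\tag{2.3}$$

*Part (B).* Take $k=\min(k_{\max},r)$. Since $e^{k_{\max}}\ge K$, we have $k-\log(L^2/r)\to\infty$ and $k\sim r$. Thus (2.1) holds with $f_0=1$. By Lemma 4, (2.2) and (2.3), $J(\sigma,k)\ge(16-o(1))L^2i_1$. Since $J_0(k)\sim r$, we obtain
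$$\frac{J(\sigma,k)}{J_0(k)}\ge\frac{8-o(1)}{(2+\eta)^2}\Big(\frac L{\log L}\Big)^2 .$$
Only the parameters $k$ and $k'$ were used. Letting $\eta\to0$ slowly enough gives the lower bound in (B), together with the assertion about two values of $a$.

*Part (A).* The bound is trivial if $K\to0$, so we may pass to a sequence on which $K$ is bounded below. Take $k=k_{\max}$. By (1.3), $k$ is bounded below, $k\le r$, and $K\sim e^k$. Define $s$ by
$$e^{2\alpha s}=m:=(KL^2/r)^{1/2}.$$
Then $m\to\infty$, $K=o(m)$ and $m=o(L^2i_0)$.

Let $x^0(t)=\int_0^te^{\alpha(t-t')}dB(t')$. For $t\le\tau(i_0)$, Cauchy–Schwarz gives
$$|x(t)-x^0(t)|\le e^{\alpha t}\sqrt{F(i_0)/2\alpha}.$$
Also $\mathbb E_k\int_0^s(x^0)^2\le m/(4\alpha^2)=o(i_0)$. Together with (2.2), these estimates show that $I(\min(s,\tau(i_0)))/i_0\to0$ in probability. Hence $\tau(i_0)>s$ with probability tending to $1$, and $(2\alpha/m)^{1/2}x(s)$ converges in law to a standard normal variable.

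Fatou's lemma gives $\mathbb E_k[x(s)^2]\ge(1-o(1))m/(2\alpha)$, and Lemma 1(B) gives $p_\alpha(s)\sim2LK/m$. So (1.5) yields $J(\sigma,k)\ge(1-o(1))K$, while $J_0(k)\sim\log(1+K)$.

Conversely, $v\equiv0$ has multiplicative regret $(1+o(1))D/\log(1+D)$ by Lemma 1(A), and $D/\log(1+D)$ increases with $D$. This proves Theorem 1(A).

### 2.4 Hybrid Regret

The constants of Theorem 2 satisfy
$$\kappa^3R=16L^2\log L,\qquad\kappa\asymp L^{1/2}(\log L)^{1/4}.\tag{2.4}$$
Suppose $\sigma$ has worst-case hybrid regret at most $(1+o(1))R$. Put $k'=-2\log L$, which is the parameter in Theorem 2(B). Since $J_0(k')\to0$,
$$J(\sigma,k')\le(\tfrac34+o(1))\kappa.\tag{2.5}$$

Fix $t,\eta\in(0,1)$, and set
$$k=t\kappa,\qquad i_0=\frac1{L\log L},\qquad i_1=\frac{(1-\eta)\log L}{k^2},\qquad f_0=(1-\eta)k,\qquad f_1=L^{1-\eta/8}.$$
Then $i_0\le i_1=L^{-1+o(1)}$ and $\Delta=\eta k-O(\log L)$, so (2.1) holds.

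By (2.5), $\mathbb P_{k'}[F(i_1)>f_1]\le L^{-1/2+\eta/8+o(1)}$. Lemma 2, with $V=(1-\eta+o(1))\log L$ and $y=\frac\eta8\log L$, gives $\mathbb P_k[F(i_1)>f_1]\to0$. Since $J(\sigma,k)\le(1+o(1))Rk$, Lemma 4 and (2.4) imply
$$\mathbb P_k[F(i_0)\le(1-\eta)t\kappa]\le\frac{Rk}{16L^2i_1}+o(1)=\frac{t^3}{1-\eta}+o(1).$$

Now $V=(k-k')^2i_0\to0$. By Lemma 2 with $y=V^{1/3}$, the same bound holds under $\mathbb P_{k'}$. Since $\mathrm{Cost}\ge F(i_0)$ and $\eta$ is arbitrary,
$$\limsup\ \mathbb P_{k'}[\mathrm{Cost}\le t\kappa]\le t^3\qquad(0<t<1).\tag{2.6}$$
Consequently $\liminf J(\sigma,k')/\kappa\ge\int_0^1(1-t^3)\,dt=\frac34$. The hybrid regret at $k'$ is therefore at least $(1-o(1))R$. This is the lower bound in Theorem 2(A).

By (2.5), the laws of $\mathrm{Cost}/\kappa$ are tight, and any limit law has mean at most $\frac34$. By (2.6), any limit law stochastically dominates the law with density $3t^2$, whose mean is $\frac34$. The two laws must coincide. This proves Theorem 2(B).

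### 2.5 Additive Regret

Put $k=L^{2/3}$. Suppose that, along some sequence $T\to0$, there are strategies with additive regret $o(k)$ at both of the parameters $0$ and $k$. Then $J(\sigma,0)=o(k)$. Choose $f_0=f_1\ge1$ with $J(\sigma,0)=o(f_0)$ and $f_0=o(k)$. Take $i_0=i_1=k^{-2}$, so that $L^2i_0=k$ and (2.1) holds.

Markov's inequality gives $\mathbb P_0[F(i_0)>f_0]\to0$. Lemma 2, with $V=1$ and $y\to\infty$ slowly, gives the same under $\mathbb P_k$. By Lemma 4, the additive regret at $k$ is at least $(16-o(1))k$. This contradiction proves the lower bound in Theorem 3.

## Chapter 3. Asymptotically Optimal Strategies

### 3.1 The Alarm

Fix $\eta\in(0,\frac1{20})$. Given a level $\Lambda\ge1$ and positive numbers $h,\bar h$ with $\eta\bar h\le h\le\bar h$, put
$$i_-=\frac{2\Lambda}{\bar h^2},\qquad i_+=\frac{2\Lambda}{h^2},\qquad b=\frac{2\Lambda}{\bar h}.$$
Note that $i_-\le i_+\le\eta^{-2}i_-$. Define the continuous boundary
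$$\beta(i)=\begin{cases}b,&0\le i\le i_-,\\ \sqrt{2\Lambda i},&i_-\le i\le i_+,\\ hi\,[1+\eta-\eta(i_+/i)^{1/4}],&i\ge i_+.\end{cases}$$
It satisfies
$$\max\{b,\sqrt{2\Lambda i},hi\}\le\beta(i)\le b/\eta+(1+\eta)hi.\tag{3.1}$$
For a standard Brownian motion $w$, let
$$S=\inf\{i:ki+w(i)\ge\beta(i)\},\qquad G(k)=\mathbb E[S;\,S<\infty].$$
The bend in the last piece of $\beta$ is needed. If that piece were a straight line, $G(k)$ would be infinite for $k$ equal to its slope.

**Lemma 5 (Alarm Lemma).** *As $\Lambda\to\infty$, the following hold uniformly in $k,h,\bar h$.*

*(A) If $k\ge(1-\eta)h$, then $G(k)\le(1+o(1))\,2\Lambda/\min(k,\bar h)^2$.*

*(B) If $k\le(1-\eta)h$, then $G(k)=o(i_-)$.*

*(C) If $k\le\eta h$, then $G(k)/i_-+\mathbb P[S<\infty]\le C_\eta\min\{e^{-(1-4\eta)\Lambda},e^{2(1-\eta)bk}\}$.*

*(D) If $k\ge(1+2\eta)h$, then $\mathbb E[S]\le C_\eta b/k$.*

*Proof.* We use the maximal inequality and its time inversion:
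$$\mathbb P\Big[\sup_{i\le j}w(i)\ge y\Big]\le e^{-y^2/2j},\qquad\mathbb P\Big[\sup_{i\ge j}\frac{w(i)}i\ge y\Big]\le e^{-y^2j/2}.\tag{3.2}$$

We first bound late alarms. Let $t>1$ and $t'=(1+t)/2$. If $ti_+<S<\infty$, the path is below the boundary at $t'i_+$ and on it at $S$. Divide each of these two relations by the corresponding time and subtract. The drift $k$ cancels, and we get
$$2\sup_{i\ge t'i_+}|w(i)|/i\ge\eta h\,(t'^{-1/4}-t^{-1/4}).$$
Hence, for every $k$,
$$\mathbb P[ti_+<S<\infty]\le2\exp\big(-\tfrac14\eta^2\Lambda\,\psi(t)\big),\qquad\psi(t)=t'(t'^{-1/4}-t^{-1/4})^2 .$$
Here $\psi>0$, and $\psi(t)\ge c\sqrt t$ for $t\ge2$. Integrating in $t$ gives
$$\mathbb E[(S-i_+)_+;\,S<\infty]=o(i_-).\tag{3.3}$$
It also shows that each moment of $S\mathbf 1_{S<\infty}/i_-$ is bounded in terms of its order and $\eta$. By Hölder's inequality,
$$G(k)\le C_\eta\,i_-\,\mathbb P[S<\infty]^{1-\eta}.\tag{3.4}$$

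For (A), fix $\delta>0$ and let $j=(1+\delta)2\Lambda/\min(k,\bar h)^2$, so that $j\ge i_-$. If $j\ge i_+$, then $G(k)\le j+o(i_-)$ by (3.3). If $j<i_+$, then $kj\ge\sqrt{1+\delta}\,\beta(j)$, and so
$$\mathbb P[S>j]\le\exp\big(-(\sqrt{1+\delta}-1)^2\Lambda\big)=o(1).$$
Again $G(k)\le j+o(i_-)$. Since $\delta$ is arbitrary, (A) follows.

Next let $k\le\theta h$ with $0\le\theta<1$. By (3.1), an alarm requires $w(i)\ge(1-\theta)\beta(i)$ for some $i$. Cover the half-line by $[0,i_-]$, $[i_+,\infty)$, and at most $C_\eta$ intervals $[j,(1+\eta)j]$. Applying (3.1) and (3.2) on each piece gives
$$\mathbb P[S<\infty]\le C_\eta\exp\big(-(1-\theta)^2\Lambda/(1+\eta)\big).$$
For $k<0$ we also have $\mathbb P[S<\infty]\le\mathbb P[\sup_i(ki+w(i))\ge b]=e^{2bk}$. Now (B) and (C) follow from (3.4), with $\theta=1-\eta$ and $\theta=\eta$ respectively.

Finally, optional stopping and (3.1) give $k\,\mathbb E[S\wedge n]\le b/\eta+(1+\eta)h\,\mathbb E[S\wedge n]$. In case (D) we have $k-(1+\eta)h\ge\eta k/2$, and the claim follows. ∎

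### 3.2 The Rescue

Suppose the alarm rings when the particle is at $x_*$. We then play Epochs $0,1,2,\dots$ until time $1$. In Epoch $j$ we set
$$v=-g_jx,\qquad g_j=2^{j+1}L.$$
Let $y_j$ be the value of $x^2$ at the start of Epoch $j$. The epoch ends as soon as either

- $x^2$ reaches $y_j+2^{-j/2}$, or
- $g_j\int x^2$, integrated over the epoch, reaches $3(y_j+2)$.

**Lemma 6 (Rescue Lemma).** *For small $T$ and every real $\alpha$, almost surely only finitely many epochs occur. The conditional expected cost of the rescue is at most $C(L+\alpha_+)(1+x_*^2)$. Uniformly for $k\le L^{0.9}$, it is at most $(2+o(1))L(1+x_*^2)$.*

*Proof.* By the first stopping rule, $y_j\le x_*^2+4$. By the second, Epoch $j$ therefore costs at most $Cg_j(1+x_*^2)$.

Let $j_0$ be the first index with $g_j\ge\frac32\alpha$. For $j\ge j_0$ put $\mu=g_j-\alpha\ge g_j/3$. During Epoch $j$ we have $dx=-\mu x\,ds+dB$, so the drift of $e^{\mu x^2/2}$ is
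$$\tfrac\mu2(1-\mu x^2)e^{\mu x^2/2}\le\tfrac\mu2 .$$
By optional stopping, the first rule ends the epoch with probability at most $(1+\mu)\exp(-2^{-j/2}\mu/2)$.

The same computation shows that $\exp(\frac\mu2x^2+\frac{\mu^2}2\int x^2-\frac\mu2s)$ is a positive local martingale, where $s$ is the time elapsed in the epoch. The second rule requires $\mu\int x^2\ge y_j+2$, so it ends the epoch with probability at most $e^{-\mu/2}$.

For $L\ge6$ we have $2^{-j/2}\mu\ge2\sqrt\mu$. Thus, for $j\ge j_0$, Epoch $j+1$ occurs with probability at most $(2+\mu)e^{-\sqrt\mu}\le Cg_j^{-2}$. So the number of epochs is finite, and the epochs after $j_0$ contribute at most $C(1+x_*^2)/L$ to the expected cost. The epochs up to $j_0$ cost at most $C(L+\alpha_+)(1+x_*^2)$.

If $k\le L^{0.9}$, then $j_0=0$. The expected cost of Epoch $0$ is then at most
$$(T^2+4L^2)\,\frac{x_*^2+1}{2(2L-\alpha)}\le(2+o(1))L(1+x_*^2).\qquad∎$$

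### 3.3 Holding, Waiting and Rescuing

Let $\Lambda$ and $\bar h$ depend on $T$, with
$$\Lambda\to\infty,\qquad2\Lambda\le\bar h\le L^{2/3},\qquad Li_-\to\infty.\tag{3.5}$$
For $h\in[\eta\bar h,\bar h]$ and $H\in[0,2\bar h]$, define a strategy $\sigma(h,H)$ as follows.

- The alarm rings at the first time $\tau$ at which $X\ge\beta(I)$.
- Before the alarm, set $v=-2Lx$ while $s<H/(2L)$, and $v=0$ afterwards.
- When the alarm rings, start the rescue.

For each $\alpha$ the resulting equation is solved piece by piece, so this is a strategy.

**Lemma 7 (Main Lemma on Costs).** *The following hold for $\sigma=\sigma(h,H)$, uniformly in $h,H,k$. If $k\ge L^{0.9}$, then $J(\sigma,k)\le C_\eta L^{0.2}J_0(k)$. If $k\le L^{0.9}$, then*
$$J(\sigma,k)\le(1+o(1))H+Y+Z,$$
*where the expected cost $Y$ of the rescue satisfies*
$$\frac{Y}{L^2i_-}\le\begin{cases}(16+o(1))\big/\min(k/\bar h,1)^2,&k\ge(1-\eta)h,\\ o(1),&k\le(1-\eta)h,\\ C_\eta\min\{e^{-(1-4\eta)\Lambda},e^{2(1-\eta)bk}\},&k\le\eta h.\end{cases}$$
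*The term $Z$ is at most $D(k)$. It is $o(1)$ if $k\ge(1+2\eta)h$, and also if $H=(1+3\eta)h$.*

*Proof.* By (1.6), $I\le S$ until the alarm, and $I(\tau)=S$ if the alarm rings. Before the alarm, $xv\le0$. Since $b\le1$, (1.7) and (3.1) give
$$x(\tau)^2\le8LS+4\beta(S)+1\le(8+o(1))LS+C_\eta.\tag{3.6}$$

Let $k\ge L^{0.9}$. By Lemma 5(D), $\mathbb E[S]\le C_\eta/k$. The cost before the alarm is at most $CL^2S$. Lemma 6 and (3.6) then give
$$J(\sigma,k)\le C_\eta(L^2/k+\alpha L/k+\alpha)\le C_\eta\alpha^2/k .$$
Since $J_0(k)\ge k/2$ and $\alpha/k\le2L^{0.1}$, the first claim follows.

Now let $k\le L^{0.9}$. With the alarm switched off, $\mathbb E_k[x^2]\le1/(2(2L-\alpha))$ during the holding period. So the expected fuel spent before the alarm is at most $HL/(2L-\alpha)\le(1+o(1))H$.

By Lemma 6 and (3.6),
$$Y\le(16+o(1))L^2G(k)+C_\eta L\,\mathbb P[S<\infty].$$
Since $L=o(L^2i_-)$, the bounds on $Y$ follow from Lemma 5.

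The remaining term is $Z=T^2\,\mathbb E_k\int_0^{\tau\wedge1}x^2$. If $k\ge(1+2\eta)h$, then $Z\le4T^2\mathbb E[S]=o(1)$. In all cases, $Z$ is at most the value $\tilde Z(k)$ of $T^2\,\mathbb E_k\int_0^1x^2$ with the alarm switched off. The function $\tilde Z$ is increasing and is at most $D$.

For $0\le k\le L^{0.9}$, with the alarm switched off, we have
$$\mathbb E_k[x(s)^2]\le CL^{-1}\exp\big(2\alpha(s-H/2L)_+\big).$$
Hence $\tilde Z(k)\le CT^2+Ce^{k-H}$. If $H=(1+3\eta)h$, it follows that $\tilde Z(k)\le CT^2+Ce^{-\eta h}=o(1)$ for all $k\le(1+2\eta)h$. ∎

### 3.4 Multiplicative Regret

Let $r=2\log L$ and $R_*=8L^2/r^2=2(L/\log L)^2$. We take
$$H=0,\qquad h=\bar h=(1-2\eta)r,\qquad\Lambda=r/4 .$$
Then $b=1/(2-4\eta)$ and $i_-=b/h$, and (3.5) holds. We bound the regret for all real $k$, using Lemmas 1(A) and 7.

For $k\ge L^{0.9}$ the regret is $o(R_*)$. Now let $k\le L^{0.9}$. If $k\le(1+2\eta)h$, then
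$$Z/J_0\le CD/\log(1+D)\le C(1+D)\le Ce^{(1-4\eta^2)r}=o(R_*).$$
For larger $k$ we have $Z/J_0=o(1)$. It remains to bound $Y/J_0$.

- If $k\ge(1-\eta)h$, then $Y/J_0\le(16+o(1))L^2b\big/\big((1-\eta)^3h^2\big)\le(1+C\eta)R_*$.
- If $\eta h\le k\le(1-\eta)h$, then $Y/J_0=o(L^2i_-/h)=o(R_*)$.
- If $0\le k\le\eta h$, then $J_0\ge\frac12$ and $Y\le C_\eta L^2e^{-\Lambda/2}=o(R_*)$.
- If $k<0$, bound the minimum in Lemma 7 by the geometric mean of its two entries, with weight $(1-2\eta)/(1-\eta)$ on the second. This gives $Y\le C_\eta L^2e^ke^{-\eta\Lambda/2}$. Since $J_0\ge e^k/3$, again $Y/J_0=o(R_*)$.

So for small $T$ the multiplicative regret is at most $(1+C\eta)R_*$ on the whole line. Since $\eta$ is arbitrary, the proof of Theorem 1 is complete.

### 3.5 Hybrid Regret

Fix $\delta\in[0,1]$, and take
$$\bar h=(1+\delta)\kappa,\qquad\Lambda=(\tfrac12+3\eta)\log L .$$
By (2.4), $Li_-\asymp(\log L)^{1/2}$, so (3.5) holds. Use the coin flips to draw a random variable $\Theta\in[\eta,1]$, and play $\sigma(h,H)$ with
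$$h=\Theta\bar h,\qquad H=(1+3\eta)h .$$
We average Lemma 7 over $\Theta$. There are three ranges of $k$.

If $k\ge L^{0.9}$, the hybrid regret is at most $C_\eta L^{0.2}=o(R)$.

If $k\le\eta^2\bar h$, then $k\le\eta h$ for every value of $\Theta$. Since $(1-4\eta)(\frac12+3\eta)>\frac12$ and $L^2i_-=L^{1+o(1)}$, we have $Y=o(\kappa)$. The denominator of the regret is at least $\gamma$, so the hybrid regret is at most
$$\big\{(1+3\eta)(1+\delta)\cdot\tfrac43\mathbb E[\Theta]+o(1)\big\}R.\tag{3.7}$$

If $\eta^2\bar h\le k\le L^{0.9}$, put $t=k/\bar h$. Here $H+Z=o(L^2i_-)$ and $J_0(k)\sim t\bar h$. By (2.4), $16L^2i_-/\bar h=(1+6\eta)(1+\delta)^{-3}R$. So the hybrid regret is at most
$$\Big\{\frac{1+6\eta}{(1+\delta)^3}\cdot\frac{\mathbb P[\Theta\le t/(1-\eta)]}{t\,\min(t,1)^2}+o(1)\Big\}R.\tag{3.8}$$

*Proof of Theorem 2(A).* Take $\delta=0$ and $\Theta=\max(\Theta_0,\eta)$, where $\Theta_0$ has density $3t^2$ on $[0,1]$. Then $\mathbb E[\Theta]\le\frac34+\eta$ and $\mathbb P[\Theta\le t]\le\min(t,1)^3$. Both (3.7) and (3.8) are at most $(1+C\eta)R$ for small $T$. Together with Section 2.4, this proves (A). ∎

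*Proof of Theorem 2(C).* Suppose that, along a sequence $T\to0$, the set $E(T)$ contains no parameter with $t_1<k/\kappa<t_2$, where $0<t_1<t_2<1$. Choose $t_1<t_1'<t_2'<t_2$. Modify the variable $\Theta$ above by replacing every value in $[t_1',t_2']$ with $t_1'$.

For $\eta<t_1$, this lowers $\mathbb E[\Theta]$ by a constant $c_0>0$ that does not depend on $\eta$ or $\delta$. It changes the distribution function only on $[t_1',t_2']$. If $\delta$ and $\eta$ are small, the argument $t/(1-\eta)$ in (3.8) avoids that interval for every parameter in $E(T)$.

Fix a small $\delta>0$ with $(1+\delta)(1-\frac43c_0)<1$, and then take $\eta$ much smaller. On $E(T)$, both (3.7) and (3.8) are now at most $(1-c_1)R$ for some fixed $c_1>0$. This contradicts the hypothesis on $E(T)$. ∎

### 3.6 Additive Regret

We prove the upper bound in Theorem 3. Let $T\le1\le A=a_{\max}T$, and put
$$h=A^{2/3},\qquad z_j=4^j/h^2,\qquad m_j=2^{-j/2}h\qquad(j\ge0).$$
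Note that $A^2z_j=4^jh$. Let $\tau_j$ be the first time at which $\zeta_2=z_j$, or $1$ if there is none. When $\tau_j<1$, define
$$\hat\alpha_j=\zeta_1(\tau_j)/z_j,\qquad U_j=\max_{l\le j}(\hat\alpha_l+m_l).$$
Set $v=0$ before $\tau_0$. On $[\tau_j,\tau_{j+1})$, play the opponent's feedback for the point of $[-A,A]$ nearest to $U_j$. All gains lie in $[0,3A]$.

Fix $|\alpha|\le A$. As in (1.6), $\hat\alpha_j-\alpha=e_j:=\tilde w(z_j)/z_j$ for a Brownian motion $\tilde w$. The variables $e_j$ are defined for all $j$, and $e_j$ has standard deviation $2^{-j}h$. Call $j$ *bad* if $|e_j|>m_j/10$. Let $N$ be the least index such that no $j\ge N$ is bad. For $j\ge1$,
$$\mathbb P[N=j]\le\mathbb P[j-1\text{ is bad}]\le2e^{-2^j/400}.\tag{3.9}$$

We estimate the integral in (1.5). Its part before $\tau_N$ is at most $9A^2z_N=9\cdot4^Nh$, which has mean at most $Ch$ by (3.9).

Suppose $\tau_N<1$. Then $U_N\ge\alpha+0.9m_N$, while $\hat\alpha_j+m_j\le\alpha+1.1m_j<U_N$ for $j>N$. So the bound $U_N$ is never updated.

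Let $\rho_j$ be the value that $\int_{\tau_j}^1(v+p_\alpha x)^2$ would take, with the same noise, if we stopped updating at $\tau_j$. Let
$$\Gamma_j=\{\tau_j<1,\ U_j\ge\alpha\}\cap\{j=0\text{ or }j-1\text{ is bad}\}.$$
This event is determined by time $\tau_j$, and it contains $\{N=j,\ \tau_j<1\}$. The part of the regret after $\tau_N$ is therefore at most $\sum_j\mathbb E[\rho_j;\Gamma_j]$.

The expected cost of a fixed linear feedback increases with $\alpha$. So on $\Gamma_j$, the remaining expected cost without updates is at most what the opponent would pay at the parameter $\min(U_j,A)\ge\alpha$. By Lemma 1(C),
$$\mathbb E[\rho_j\mid\text{history up to }\tau_j]\le3A\,x(\tau_j)^2+2(U_j-\alpha)\qquad\text{on }\Gamma_j.\tag{3.10}$$
Here $U_j-\alpha\le h+\sum_l|e_l|$, which has $L^2$ norm at most $3h$.

Let $x^*=\sup_{s\le\tau_j}|x(s)|$. Its moments are finite because the gains are bounded. Since $xv\le0$, Itô's formula gives, for $s\le\tau_j$,
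$$x(s)^4\le(4Ax^{*2}+6)z_j+4\int_0^sx^3\,dB .$$
The stochastic integral has quadratic variation at most $x^{*4}z_j$. By the Burkholder–Davis–Gundy inequality,
$$\mathbb E[x^{*4}]\le C(Az_j+\sqrt{z_j})\,\mathbb E[x^{*2}]+6z_j .$$
Since $A^2z_j\ge1$, it follows that $x^{*2}$ has $L^2$ norm at most $CAz_j$. Now (3.9), (3.10) and Cauchy–Schwarz give
$$\sum_j\mathbb E[\rho_j;\Gamma_j]\le Ch\sum_j4^je^{-2^j/800}\le Ch .$$
The proof of Theorem 3 is complete.

## Chapter 4. Comparison with Tame Strategies

In [3], a *tame strategy associated to a partition* holds the control constant between partition points $t_\nu$. Its value is a Borel function of the positions observed at those points and of the coin flips. That value is bounded by a *tame constant* times $|q(t_\nu)|+1$.

These are strategies in our sense. The general strategies of [3] are limits of them, with expected costs converging locally uniformly in $a$. Our lower bounds use only a bounded set of parameters for each $T$, so they hold for all strategies of [3]. The next lemma transfers the upper bounds.

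**Lemma 8 (Discretization Lemma).** *Fix $T$ and $a_{\max}<\infty$. Each strategy of Chapter 3 may be taken to satisfy $|v|\le C_0|x|$ for some $C_0=C_0(T,a_{\max})$, without affecting the bounds proved for $|a|\le a_{\max}$. Its expected cost is then a uniform limit, on that range, of the expected costs of tame strategies with a common tame constant and with mesh tending to $0$.*

*Proof.* In the rescue, let the first epoch with $g_j\ge\frac32a_{\max}T$ last until time $1$. Its conditional expected cost is at most $Cg_j(1+x_*^2)$, so Lemma 6 remains valid on the allowed range. The gain is now bounded.

Regard $v$ as a process under the product of Wiener measure and the law of the coin flips. Approximate it by simple processes and use martingale convergence. This exhibits $v$ as an $L^2$ limit of processes $v_n$ that are constant on dyadic intervals and depend only on the positions sampled so far and on the coins. Clipping $v_n$ to $|v_n|\le C_0(|x(t_\nu)|+1)$ preserves the convergence.

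If $\alpha_n\to\alpha$, the densities (1.2) for $(v_n,\alpha_n)$ converge in probability to the density for $(v,\alpha)$. By Scheffé's lemma they converge in $L^1$. The costs also converge in probability, and Gronwall's inequality bounds their second moments under the respective laws. Hence the expected costs converge. The same argument with $v_n=v$ gives continuity in $\alpha$, and uniform convergence follows. ∎

Suppose now that the PDE Assumption of [3] holds. Let $\sigma$ and $E$ be the strategy and the finite set of [3, Theorem 3]. Thus $\sigma$ is Bayesian for a prior on $E$, and its regret is maximal at every point of $E$. By [3, Chapter 3], tame strategies with a common tame constant cannot have smaller Bayesian cost than $\sigma$ in the limit of zero mesh.

By Lemma 8, each of our strategies therefore has regret at least the worst-case regret of $\sigma$ at some point of $E$. Hence, under the hypotheses of Theorems 1, 2(A) and 3, those theorems describe the worst-case regret of $\sigma$. For hybrid regret, the proof of Theorem 2(C) applies to $E$, so $\#E\to\infty$ as $T\to0$.
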